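# Pause Tokens Stop Helping Low-Precision Transformers Unless Attention Is Causally Masked

Claude

*Autonomous unpublished manuscript*

## Abstract

With polynomially many pause tokens, Transformers of constant depth, constant precision and logarithmic width compute exactly $\mathsf{AC}^0$. We ask whether such a model ever stops gaining from further pause tokens, and show that the answer depends on the attention mask. An unmasked Transformer stays in $\mathsf{AC}^0$ however many it receives. A causally masked Transformer reaches quasi-polynomial $\mathsf{AC}^0$ with quasi-polynomially many, and computes every Boolean function with exponentially many. In this regime the causal mask strictly increases expressivity. The main step is that a saturating sum of any length over $N$ Boolean variables has constant-depth circuits of size polynomial in $N$. We also determine when the ceiling disappears: with width $d\ge C\log n$, precision $p\ge2$ and unlimited pause tokens, unmasked Transformers of a fixed depth (at least three) compute all functions of $n$ bits if and only if $dp\,4^p=\Omega(n)$.

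## 1 Introduction

Pause tokens are filler symbols appended to the input of a Transformer, giving it extra positions at which to compute [5, 14]. London and Kanade [10] proved that polynomially many of them make constant-precision, logarithmic-width Transformers equivalent to $\mathsf{AC}^0$, with or without causal masking. They also introduced a class with quasi-polynomially many pause tokens at the same width, but did not characterise it. In that class the sequence is far longer than the number of states a token can take, so the pause tokens cannot all have their own address.

This suggests a basic question: *if width and precision are held fixed, do pause tokens ever stop helping?* We answer it in the model of [10], which uses fixed-point saturation arithmetic.

1. **Without a mask, pause tokens hit a ceiling.** At constant precision and logarithmic width, an unlimited number of pause tokens gives exactly $\mathsf{AC}^0$. Even at width $n^{o(1)}$ and precision $o(\log n)$, no number of them allows a constant-depth model to compute parity.

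2. **With a causal mask, there is no ceiling.** Up to polynomial factors, $b\ge n$ pause tokens are equivalent to constant-depth circuits of size $b$, and the width need not grow with $b$. Three masked layers compute functions that require $2^{\Omega(n)}$ unmasked layers.

3. **The ceiling is governed by $dp\,4^p$.** Up to a constant factor, this is the number of bits on which an unmasked model can compute arbitrary functions. At logarithmic width, the ceiling disappears at precision $\frac12\log n-\log\log n+O(1)$.

At constant precision and logarithmic width, the classes are as follows.

| Pause tokens | Unmasked | Causally masked |
|---|---|---|
| polynomial [10] | $\mathsf{AC}^0$ | $\mathsf{AC}^0$ |
| quasi-polynomial | $\mathsf{AC}^0$ | $\mathsf{qAC}^0$ |
| unlimited | $\mathsf{AC}^0$ | all functions |

The first result does not follow from the shortage of distinct tokens. Saturating addition depends on the order of its terms, so a long arrangement of a few distinct tokens acts as a long program. At logarithmic precision, $O(n)$ distinct pause tokens can be arranged to compute any function (Appendix C.3). The work lies in showing that, at constant precision, all such programs collapse to small circuits.

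Section 2 covers earlier work and Section 3 fixes the model. Section 4 states the results and outlines the arguments, which are given in full in the appendices. Sections 5 and 6 discuss consequences and open questions.

## 2 Related Work

**Transformers with pause tokens.** Goyal et al. [5] and Pfau et al. [14] found empirical gains from pause tokens. Besides [10], exact characterisations were given by Merrill and Sabharwal [11] for averaging hard attention, and by Svete et al. [18] for a range of widths, precisions and attention types. All of these concern polynomial padding. We know of no earlier upper bound in the model of [10] that is independent of the number of pause tokens.

**Masking.** With polynomial padding, masked and unmasked models define the same classes [10, 11]. Without padding, Chen, Peng and Wu [4] exhibit tasks that need many more layers when the model is masked. Our separation goes in the opposite direction. It holds even though the unmasked model has arbitrary positional encodings, and so knows the order of its input.

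**Rounded sums.** The arithmetic, and the address gadget in our constructions, are due to Li et al. [9]. They used counter-free automata to place constant-precision sums in $\mathsf{AC}^0$, with size polynomial in the *number of terms*. We need size polynomial in the *number of variables*. Nowak, Cotterell and Boumasmoud [13] treat a causal head as a collection of accumulators and show that left-to-right rounding provides resettable memory. Our causal construction uses the same kind of reset.

**Programs over monoids.** A long sum with repeated variables is a program over a finite monoid in the sense of Barrington and Thérien [2]. The closest earlier result is that programs of any length over the monoid $\mathsf{BA}_2$, which describes a walk confined to two values, cannot compute parity (Tesson and Thérien [19]; see also [8]). We treat saturating counters of every height, and obtain polynomial-size $\mathsf{AC}^0$ circuits.

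Our proof uses three known ideas: the triangular criterion for linear independence [1], reading a doubly reflected walk backwards from its end [7, 15], and low-degree polynomials for counting modulo a prime power [3].

## 3 Preliminaries

Logarithms are base 2, and resource bounds are required only for large $n$. Classes are non-uniform except in Section 4.4.

### 3.1 Boolean Circuits

Circuits have NOT gates and unbounded fan-in AND and OR gates, and their size is the number of gates. We write $\mathsf{AC}^0[s]$ for constant depth and size at most $s(n)$. Polynomial size gives $\mathsf{AC}^0$, and size $2^{(\log n)^{O(1)}}$ gives $\mathsf{qAC}^0$. A *$\mathrm{MOD}_3$ circuit* may also use gates that output 1 when the number of true inputs is not divisible by 3. We use two published lower bounds.

**Theorem 3.1** (Smolensky [17]). *For fixed $D$, depth-$D$ $\mathrm{MOD}_3$ circuits for the parity of $m$ bits have size $2^{\Omega(m^{1/(2D)})}$.*

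**Theorem 3.2** (Rossman [16]). *For fixed $k\ge 3$, constant-depth circuits deciding whether a $v$-vertex graph has a $k$-clique have size $\omega(v^{k/4})$.*

### 3.2 Limited Precision Arithmetic

For a precision $p$, put
$$M=4^p-1,\qquad \mathbb F_p=\{j2^{-p}: j\in\mathbb Z,\ |j|\le M\},\qquad B=M2^{-p},\qquad K=|\mathbb F_p|=2M+1 .$$
As in [9, 10], $[a]$ is the element of $\mathbb F_p$ nearest to $a$, and every operation is rounded. An iterated sum $\bigoplus$ starts from 0 and runs from left to right, clamping to $[-B,B]$ after each addition.

### 3.3 Transformer Definition

**Definition 3.3.** A Transformer of width $d$ with $b$ pause tokens keeps a state $h_i\in\Sigma=\mathbb F_p^d$ at each position $i\le n+b$. Initially $h_i$ consists of the input bit $x_i$ (or 0 if $i>n$) and an arbitrary positional encoding. An attention head computes
$$e_{ij}=[\exp(\mathrm{score}(h_i,h_j))],\qquad Z_i=\bigoplus_j e_{ij},\qquad o_i=\bigoplus_j\big[[e_{ij}/Z_i]\,v(h_j)\big].$$
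The score is the rounded inner product of a query and a key. Queries, keys and values $v$ are linear in the states. The sums range over $j\le i$ in a *causal* Transformer, and over all positions in an *unmasked* one.

Each of the $l$ layers applies a constant number $H$ of heads, followed by a position-wise ReLU network of constant depth and width $O(d)$. Both steps have residual connections. The answer is read from the last position.

Our upper bounds use only the following properties. Each term of $Z_i$ is a function of $(h_i,h_j)$. Each term of $o_i$ is a function of $(h_i,Z_i,h_j)$. The new state is a function of $h_i$ and the $H$ pairs $(Z_i,o_i)$. They therefore allow arbitrary score functions, feedforward maps and conventions for division by zero.

We adopt the notation of [10], adding a superscript $\mathsf u$ or $\mathsf c$ for unmasked or causal attention. The class $\mathsf{TF}[1,L,b]$ has constant depth, constant precision, width $O(\log n)$ and at most $b(n)$ pause tokens. In place of $b$ we write $P$, $Q$ or $\infty$ for a polynomial, quasi-polynomial or unrestricted finite number. A subscript bounds the number of layers.

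## 4 Expressiveness of Transformers with unlimited pause tokens

### 4.1 Unmasked Transformers and $\mathsf{AC}^0$

Our first result says that, without a mask, superpolynomially many pause tokens do not enlarge the class.

**Theorem 4.1.** $\mathsf{TF}^{\mathsf u}[1,L,\infty]=\mathsf{TF}^{\mathsf u}[1,L,Q]=\mathsf{TF}^{\mathsf u}[1,L,P]=\mathsf{AC}^0$.

The last equality is from [10]. The others follow from part (a) of the next theorem, with $p=O(1)$ and $d=O(\log n)$.

**Theorem 4.2.** *Suppose an unmasked Transformer with $l$ layers, width $d\ge\log n$, precision $p$ and any number of pause tokens computes $f:\{0,1\}^n\to\{0,1\}$. Then $f$ has*

*(a) a circuit of depth $O(l\,4^p)$ and size $l\cdot 2^{O(dp\,16^p)}$;*

*(b) a $\mathrm{MOD}_3$ circuit of depth $O(l)$ and size $l\cdot 2^{O(dp\,4^p)}$.*

*The constants in the depths are absolute, and those in the sizes depend only on $H$.*

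We outline the argument here, and prove it in Appendices A and B.

**From attention to walks.** Without a mask, pause tokens that start in the same state agree at every layer. A whole layer is therefore described by $N=2^{O(dp)}$ Boolean variables. Each attention sum becomes a clamped walk of unbounded length whose steps are these variables, with signs.

**There are few exit times.** Consider the first time that the unclamped walk leaves a window of $j$ integers. Over all inputs, this time takes at most $(N+1)^j$ values. The reason is that lying in the window is an equation of degree $j$, and the first equation to fail is linearly independent of those before it.

**Induction on the height.** The final value of a walk clamped to $k$ values is determined by when the *reversed* walk leaves windows of $k-1$ values. Until it leaves such a window, the reversed walk agrees with a walk clamped to that window. A sum of height $k$ thus reduces to polynomially many sums of height $k-1$, which gives (a). For (b), we detect the exits by counting modulo a power of 3.

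The depth in (b) does not depend on the precision, which yields explicit lower bounds (Appendix D).

**Corollary 4.3.** *Fix $l$.*

*(a) An unmasked $l$-layer Transformer of width $d\ge\log n$ that computes parity has $dp\,4^p\ge n^{\Omega(1/l)}$, whatever the number of pause tokens.*

*(b) $\mathsf{TF}^{\mathsf u}_l[1,L,\infty]\subsetneq\mathsf{AC}^0$.*

So even an unlimited number of pause tokens cannot replace depth in an unmasked model.

### 4.2 Causally masked Transformers

The circuit simulation of [10] assigns an address to each gate, so its width grows with the logarithm of the circuit size. Theorem 4.1 shows that some growth is unavoidable without a mask. With a mask, none is needed.

**Theorem 4.4.** *For every function $b(n)\ge n$,*
$$\bigcup_{c\in\mathbb N}\mathsf{TF}^{\mathsf c}[1,L,b^c]=\bigcup_{c\in\mathbb N}\mathsf{AC}^0[b^c].$$
*In particular, $\mathsf{TF}^{\mathsf c}[1,L,Q]=\mathsf{qAC}^0$. Moreover, $\mathsf{TF}^{\mathsf c}_3[1,L,O(n2^n)]$ contains every family of Boolean functions.*

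**Reusing an accumulator.** We unfold the circuit into a formula and write its nodes along the pause tokens, with children before parents. One attention sum serves all the gates at a given level. It is reset by saturation, collects the children of one gate, and is read by that gate's token before the next reset. The mask is what lets a token read the sum part of the way through. Only the input bits need addresses. Appendix C.2 has the details.

Let $\mathrm{LogClique}$ be the problem of deciding whether a graph on $v=\lfloor\sqrt n\rfloor$ vertices has a clique of size $\lfloor\log v\rfloor$.

**Corollary 4.5.** *$\mathrm{LogClique}$ lies in $\mathsf{TF}^{\mathsf c}_3[1,L,Q]$ but not in $\mathsf{TF}^{\mathsf u}[1,L,\infty]$. Hence*
$$\mathsf{TF}^{\mathsf u}[1,L,\infty]\subsetneq\mathsf{TF}^{\mathsf c}[1,L,Q].$$
*At constant precision and logarithmic width, almost every function of $n$ bits needs $2^{\Omega(n)}$ unmasked layers, even with unlimited pause tokens.*

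### 4.3 Growing precision

Enough width or precision removes the ceiling, and we can say how much up to a constant factor.

**Theorem 4.6.** *Fix $l\ge3$ and $H\ge1$. There are constants $C,\varepsilon>0$ such that the following hold for large $n$, $p\ge2$, $d\ge C\log n$, and unmasked $l$-layer Transformers with unlimited pause tokens.*

*(a) They compute every function of the first $m$ input bits whenever $m\le\min(n,\,dp\,4^p/16)$.*

*(b) If $dp\,4^p\le\varepsilon n$, they compute only a vanishing fraction of the functions of $n$ bits.*

For (a), one attention sum tries each accepted string in turn. It climbs one step for each block of $\Theta(dp)$ bits that matches, and then retraces its steps. Only a full match causes an overflow, and the lost unit remains visible at the end (Appendix C.3). Part (b) follows by counting the circuits of Theorem 4.2(b).

Since some functions of $m$ bits need $2^{\Omega(m)}$ gates, part (a) also shows that the exponent $dp\,4^p$ in Theorem 4.2(b) is optimal whenever it is $O(n)$.

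### 4.4 Uniform Transformers

A family in $\mathsf{TF}[1,L,Q]$ is *uniform* if its weights, its number of pause tokens and each positional encoding can be computed in space $(\log n)^{O(1)}$. Our translations respect this bound (Appendix E), so they also characterise the uniform class of [10].

**Theorem 4.7.** *Uniform $\mathsf{TF}^{\mathsf u}[1,L,Q]$ equals polylogspace-uniform $\mathsf{AC}^0$, and uniform $\mathsf{TF}^{\mathsf c}[1,L,Q]$ equals polylogspace-uniform $\mathsf{qAC}^0$. The two are separated by $\mathrm{LogClique}$.*

## 5 Discussion

**The role of the mask.** Causal masking is usually seen as a restriction, since each token sees less of the sequence. But it also shows different tokens different prefixes, so identical pause tokens can come to hold different information. An unmasked head exposes one total for each query, while a masked head exposes every partial sum. A single masked head is enough to remove the ceiling (Appendix C.2).

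**How many pause tokens are useful.** Fix the number of heads, a precision $p\ge2$ and a width $c\log n$, with $c\ge C$. By Theorem 4.2(a) and the simulation of [10], any unmasked model can be replaced by one with $n^{O(cp\,16^p)}$ pause tokens, with width and depth larger by constant factors.

Conversely, a model with $b$ pause tokens is described by $O((n+b)\log n)$ bits. Some of the functions in Theorem 4.6(a) therefore need $n^{\Omega(cp\,4^p)}$ pause tokens. The useful number is thus a polynomial in $n$ whose degree is exponential in the precision.

**Quantization.** In the quantity $dp\,4^p$, increasing $p$ by one is worth more than quadrupling the width. At width $C\log n$, Theorem 4.6 places the least precision that gives all functions at $\frac12\log n-\log\log n+O(1)$. The ceiling therefore disappears inside the logarithmic-precision regime, where the usual class definitions ignore the constant in front of $\log n$.

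## 6 Future directions and limitations

**Other arithmetic.** The ceiling relies on fixed-point saturation, and does not hold for every finite accumulator. For example, an accumulator on $\{0,1,\infty\}$ that clamps at 0 and never recovers from overflow can evaluate any DNF, one term at a time. It would be interesting to classify the number formats that have a ceiling.

**Preserving depth.** Our reduction to polynomially many pause tokens multiplies the number of layers by $O(4^p)$. We do not know whether a factor independent of $p$ suffices, or whether $16^p$ in Theorem 4.2(a) can be lowered to $4^p$.

**Expressivity and practice.** The separations use very long sequences and designed positional encodings. They describe what the architectures can represent, and make no prediction about what training finds.

## References

[1] L. Babai and P. Frankl. *Linear Algebra Methods in Combinatorics*. University of Chicago, 1992.

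[2] D. A. M. Barrington and D. Thérien. Finite monoids and the fine structure of $\mathsf{NC}^1$. *JACM*, 1988.

[3] R. Beigel and J. Tarui. On ACC. *Computational Complexity*, 1994.

[4] L. Chen, B. Peng and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.

[5] S. Goyal et al. Think before you speak: Training language models with pause tokens. *ICLR*, 2024.

[6] O. Ibarra, S. Moran and L. Rosier. A note on the parallel complexity of computing the rank of order $n$ matrices. *Information Processing Letters*, 1980.

[7] Ł. Kruk, J. Lehoczky, K. Ramanan and S. Shreve. An explicit formula for the Skorokhod map on $[0,a]$. *Annals of Probability*, 2007.

[8] M. S. Kulkarni, J. Sarma and J. Sundaresan. On the computational power of programs over $\mathsf{BA}_2$ monoid. *LATA*, 2021.

[9] Z. Li, H. Liu, D. Zhou and T. Ma. Chain of thought empowers Transformers to solve inherently serial problems. *ICLR*, 2024.

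[10] C. London and V. Kanade. Pause tokens strictly increase the expressivity of constant-depth Transformers. arXiv:2505.21024, 2025.

[11] W. Merrill and A. Sabharwal. Exact expressive power of Transformers with padding. *NeurIPS*, 2025.

[12] K. Mulmuley. A fast parallel algorithm to compute the rank of a matrix over an arbitrary field. *Combinatorica*, 1987.

[13] F. Nowak, R. Cotterell and R. Boumasmoud. A compositional theory of causally masked Transformers. arXiv:2607.26988, 2026.

[14] J. Pfau, W. Merrill and S. Bowman. Let's think dot by dot: Hidden computation in Transformer language models. *COLM*, 2024.

[15] J. Propp and D. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures & Algorithms*, 1996.

[16] B. Rossman. On the constant-depth complexity of $k$-clique. *STOC*, 2008.

[17] R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. *STOC*, 1987.

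[18] A. Svete, W. Merrill, R. Cotterell and A. Sabharwal. Revisiting padded Transformer expressivity: Which architectural choices matter and which don't. *ICML*, 2026.

[19] P. Tesson and D. Thérien. The computing power of programs over finite monoids. ECCC TR01-005, 2001.

## A Saturating sums of arbitrary length

Let $N\ge2$, and let $y$ range over the points of $\{0,1\}^N$ with $y_1=1$. The variable $y_1$ supplies constants. A *word* is a finite sequence of letters of the form $+y_i$ or $-y_i$, so each letter evaluates to $-1$, $0$ or $1$. All intervals in this appendix are intervals of integers.

For an interval $I\ni0$, let $\mathrm{sat}_I(w,y)$ be the result of starting at 0 and adding the letters of $w$ in order, clamping to $I$ after each one.

### A.1 Exit times

For a word $u$, let $S_t(y)$ be the ordinary sum of its first $t$ letters. For an interval $J\ni0$, let $\tau_J(y)$ be the least $t$ with $S_t(y)\notin J$, if there is one.

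**Lemma A.1.** *There is a set $C_J$ of at most $(N+1)^{|J|}$ times that contains $\tau_J(y)$ for every $y$ for which it is defined.*

*Proof.* Put $P_t=\prod_{a\in J}(S_t-a)$. These polynomials have degree at most $|J|$ in $y_1,\dots,y_N$, so they lie in a rational vector space of dimension at most $(N+1)^{|J|}$. Let
$$C_J=\{t\ge1: P_t\notin\mathrm{span}(P_0,\dots,P_{t-1})\}.$$
The polynomials indexed by $C_J$ are linearly independent, which bounds its size. If $\tau_J(y)=t$, then $P_0,\dots,P_{t-1}$ vanish at $y$ and $P_t$ does not. Hence $t\in C_J$. ∎

### A.2 Reading a sum backwards

Fix a word $w$ and an interval $I=[\alpha,\beta]\ni0$ with $k\ge2$ elements. Let $w'$ consist of $k-1$ letters $-y_1$, then $|\alpha|$ letters $+y_1$, then $w$. The new letters take the accumulator from 0 to $\alpha$ and back to 0, so $\mathrm{sat}_I(w',y)=\mathrm{sat}_I(w,y)$.

Let $u$ be the reversal of $w'$. From now on $S_t$, $\tau_J$ and $C_J$ refer to $u$. A *window* is an interval of $k-1$ elements containing 0. There are $k-1$ windows.

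**Lemma A.2.** *For every $y$, the time $\tau_J(y)$ is defined for all windows $J$, and its largest value $t^*$ is attained by a unique window $J^*$. Moreover,*
$$\mathrm{sat}_I(w,y)=\alpha+\max J^*+\mathbb I[\text{letter } t^* \text{ of } u \text{ has sign } +].$$

*Proof.* Fix $y$. The set $V_t=\{S_0,\dots,S_t\}$ is an interval containing 0, and it grows by at most one element per step. It eventually has at least $k$ elements, because $u$ ends with $k-1$ steps equal to $-1$.

Let $t^*$ be the first time with $|V_{t^*}|=k$, and let $J^*=V_{t^*-1}$. Then $J^*$ is a window, and it is left at time $t^*$. No other window contains $J^*$, so every other window is left earlier. The step at time $t^*$ extends $J^*$ upwards if its sign is $+$, and downwards otherwise. The right-hand side of the claimed formula is therefore $a=\alpha+\max V_{t^*}$.

Consider the last $t^*$ letters of $w'$, in their forward order. The sequence
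$$a-S_{t^*},\quad a-S_{t^*-1},\quad\dots,\quad a-S_0=a$$
has exactly these letters as its increments, and its set of values is $a-V_{t^*}=I$. It is thus a valid run of the accumulator on these letters, and it visits both $\alpha$ and $\beta$. Call it the reference run.

The true run enters these letters at some value in $I$. Clamped addition is monotone in the accumulator. If the true run starts at or above the reference run, it stays so, and the two coincide when the reference run is at $\beta$. If it starts below, they coincide when the reference run is at $\alpha$. Once they coincide they stay equal, so the true run ends at $a$. ∎

### A.3 Circuits

**Theorem A.3.** *Let $w$ be any word, and let $I\ni0$ be an interval of $k$ elements. The indicators $\mathbb I[\mathrm{sat}_I(w,y)=a]$, for $a\in I$, are computed by*

*(a) a circuit of depth $O(k)$ and size $N^{O(k^2)}$;*

*(b) a $\mathrm{MOD}_3$ circuit of depth $O(1)$ and size $N^{O(k)}$.*

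*Proof.* The case $k=1$ is trivial, so let $k\ge2$. Call $(J,t)$ a *candidate* if $J$ is a window and $t\in C_J$. There are at most $k(N+1)^{k-1}$ candidates.

Suppose that for each candidate we have a gate $E_{J,t}$ satisfying
$$E_{J,t}(y)=0\ \text{ if } t<\tau_J(y),\qquad E_{J,t}(y)=1\ \text{ if } t=\tau_J(y).\tag{1}$$
Nothing is required when $t>\tau_J(y)$. Define
$$F_{J,t}=E_{J,t}\wedge\bigwedge_{s\in C_J,\ s<t}\neg E_{J,s},\qquad G_{J,t}=F_{J,t}\wedge\bigwedge_{\text{candidates }(J',s),\ s>t}\neg F_{J',s}.$$
Since $\tau_J(y)\in C_J$, we have $F_{J,t}=1$ exactly when $t=\tau_J(y)$. Hence $G_{J,t}=1$ exactly when $(J,t)=(J^*,t^*)$. By Lemma A.2 this pair determines the sum, so each required indicator is an OR of gates $G_{J,t}$. This stage uses constant depth, four gates per candidate and $k$ output gates. It remains to build the gates $E_{J,t}$.

**Part (a).** We use induction on $k$, over all words and intervals. Let $u_t$ be letter $t$ of $u$, and let $u_{<t}$ be the prefix before it. Put
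$$E_{J,t}=\mathbb I\big[\mathrm{sat}_J(u_{<t},y)+u_t(y)\notin J\big].$$
If $t\le\tau_J(y)$, no clamping occurs in the first $t-1$ steps. The quantity being tested is then $S_t(y)$, so (1) holds.

If $u_t=+y_i$, then $E_{J,t}$ is the AND of $y_i$ and $\mathbb I[\mathrm{sat}_J(u_{<t},y)=\max J]$. If $u_t=-y_i$, the same holds with $\min J$. Since $|J|=k-1$, these indicators are available by induction.

Each level adds constant depth, and the sizes satisfy
$$s_k\le k(N+1)^{k-1}(s_{k-1}+5)+k .$$
Thus $s_k=N^{O(k^2)}$.

**Part (b).** Let $q$ be the power of 3 with $k\le q<3k$. Let $E_{J,t}=1$ when $S_t(y)$ is not congruent modulo $q$ to any element of $J$. This is 0 before time $\tau_J(y)$. At that time $J\cup\{S_t(y)\}$ consists of $k$ consecutive integers, which are distinct modulo $q$. So (1) holds.

Reduce the coefficients of $S_t$ modulo $q$ to obtain $z=\sum_i c_iy_i$, with $0\le c_i<q$. By Lucas's theorem, for $0\le j<q$ the value of $\binom zj$ modulo 3 depends only on $z$ modulo $q$. These $q$ functions span all functions $\mathbb Z_q\to\mathbb Z_3$, since the matrix $\big(\binom zj\big)_{0\le z,j<q}$ is triangular with unit diagonal.

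Now $\binom zj$ is the $j$th elementary symmetric polynomial of the list in which $y_i$ appears $c_i$ times. Therefore $E_{J,t}$ is a polynomial in $y$ of degree less than $q$ over $\mathbb Z_3$. It is computed by one $\mathrm{MOD}_3$ gate over at most $2(N+1)^q$ AND gates. Summing over the candidates gives size $N^{O(k)}$. ∎

## B Simulating Transformers with circuits

Partition the positions into *classes*. In a causal Transformer, every position is its own class. In an unmasked Transformer, each input position is its own class, and the pause positions are grouped by initial state.

Positions in one class have the same state at every layer. Indeed, unmasked sums run over the same positions in the same order for every $i$, so equal states receive equal updates.

Let $R$ be the number of classes, and put $N=R|\Sigma|+1$.

**Lemma B.1.** *The function computed by the Transformer has a circuit of depth $O(lK)$ and size $lN^{O(K^2)}$, and a $\mathrm{MOD}_3$ circuit of depth $O(l)$ and size $lN^{O(K)}$.*

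*Proof.* Describe a layer by the constant 1 and the variables
$$y_{\rho,\sigma}=\mathbb I[\text{class }\rho\text{ has state }\sigma].$$
There are $N$ of these in all. Initially they are constants or input literals. We show how to pass from one layer to the next.

**Attention sums.** Fix a head, a class $\rho$, and a possible state $\sigma$ for that class. If this is its state, its normaliser is $\bigoplus_j g(h_j)$ for a fixed function $g:\Sigma\to\mathbb F_p$, where $j$ ranges over the positions visible from $\rho$.

Build a word by going through these positions in order. For each position $j$, with class $\rho(j)$, and each $\sigma'\in\Sigma$, write $2^p|g(\sigma')|$ copies of $y_{\rho(j),\sigma'}$ with the sign of $g(\sigma')$. For each $j$, only the letters with $\sigma'=h_j$ are non-zero. Adding an integer $a$ and clamping has the same effect as taking $|a|$ clamped unit steps in its direction. So the normaliser is $2^{-p}$ times the value of $\mathrm{sat}_{[-M,M]}$ on this word.

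After also fixing a possible normaliser $Z\in\mathbb F_p$, the same construction applies to each coordinate of the head's output. This gives $HR|\Sigma|(1+Kd)=N^{O(1)}$ words. We apply Theorem A.3 to all of them in parallel, with $k=K$.

**Updating the states.** The new state of $\rho$ is determined by its old state and the $H$ pairs $(Z,o)$. There are $|\Sigma|(K|\Sigma|)^H=N^{O(1)}$ possibilities for this data. Each is recognised by an AND of $y_{\rho,\sigma}$ with indicators already computed, and each new variable is an OR of such gates.

After $l$ layers, the answer is an OR over the accepting states of the class of the last position. ∎

*Proof of Theorem 4.2.* Without a mask, $R\le n+|\Sigma|$. Since $n\le2^d$ and $|\Sigma|\le2^{(2p+1)d}$, we have $N=2^{O(dp)}$. Also $K<2\cdot4^p$. Now apply Lemma B.1. ∎

## C Transformer constructions

### C.1 Attention and feedforward gadgets

Let $p\ge2$. Then
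$$[e^{-B}]=0,\qquad[1/B]=2^{-p},\qquad[B\cdot2^{-p}]=1.$$
Each layer below has one head. Every result is written to fresh coordinates that are initially zero, so the residual connections preserve all earlier information.

**Addresses** [9, 10]. For an address $a$ with signed bits $a_1,\dots,a_s\in\{\pm1\}$, put
$$\mathbf k(a)=(a_1,1,\dots,a_s,1),\qquad\mathbf q(a)=B\,(a_1,-1,\dots,a_s,-1).$$
Consider the rounded inner product of $\mathbf q(a)$ and $\mathbf k(a')$, two coordinates at a time. A matching bit leaves a running total of $0$ or $-B$ unchanged, and a mismatch sends either to $-B$. So $e_{ij}$ is 1 if the addresses match, and 0 otherwise. If the score is identically zero, every visible position counts as a match.

We use heads in two ways.

- *Copying.* If exactly one visible position matches, the head returns its value.
- *Counting.* If at least $2^p$ visible positions match, then $Z_i=B$ and each match has weight $2^{-p}$. For integer values, the head returns $2^{-p}$ times their left-to-right sum, clamped to $[-M,M]$ after each term.

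**Feedforward networks.** The function $\mathbb I[a>0]$ equals $\big[B\cdot(\mathrm{ReLU}(a)-\mathrm{ReLU}(a-2^{-p}))\big]$, where the difference is computed first. Saturating subtraction preserves signs, so this also gives comparisons and equality tests. An OR of bits is a test that their saturating sum is positive. A constant-depth network of width $O(d)$ can therefore test two vectors for equality, and can select its output according to flags in the positional encoding.

### C.2 Causal masking

A *levelled NOR formula* has literals at level 0, and each gate at level $r$ is the NOR of its children, all at level $r-1$. Its depth is the level of its root.

**Lemma C.1.** *A levelled NOR formula with $S$ nodes and depth $D$, or its negation, is computed by a causal Transformer with $D+1$ layers, precision 2, width $O(\log n+D)$ and at most $31S$ pause tokens.*

*Proof.* Here $M=15$.

**Positional encodings.** Lay out the formula recursively. A leaf takes one token. A gate at level $r$ takes 30 *reset tokens of level $r$*, then the layouts of its children, then one token for the gate itself. The root is thus the last token. Flags record whether a token is a node or a reset, its level, and whether a literal is negated.

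Input position $i$ has key $\mathbf k(i)$, and pause tokens have key $\mathbf k(0)$. A leaf reading $x_i$ has query $\mathbf q(i)$, and all other positions have query $\mathbf q(1)$.

**Transformer layers.** We show by induction that after layer $r+1$, a coordinate $c_r$ holds

- the value of the node, at nodes of level $r$;
- $-1$, at reset tokens of level $r+1$;
- $0$, at all other positions.

The first head copies the required input bit to each leaf, and the feedforward network sets $c_0$ from this bit and the flags.

For $r\ge1$, the head of layer $r+1$ has zero scores and takes $c_{r-1}$ as its value. Consider a gate at level $r$. It sees more than four positions, so the head counts. The gate's 30 reset tokens bring the accumulator to $-15$, whatever it held before.

From there up to the gate's own token, there are no resets of level $r$, and the nodes of level $r-1$ are exactly the gate's children. The mask ends the sum at the gate. Hence the head returns $-B$ if and only if all the children are 0. The feedforward network tests this and sets $c_r$ using the flags.

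The answer is $c_D$ at the last position, and the final network can negate it. ∎

*Proof of Theorem 4.4.* For the inclusion from left to right, apply Lemma B.1 with $R\le n+b^c$, $|\Sigma|=n^{O(1)}$ and $K=O(1)$.

For the converse, rewrite a constant-depth circuit of size $s$ with NOR gates and unfold it into a formula. Bring all leaves to the same level with chains of unary NOR gates, negating the literal when the chain has odd length. The result has constant depth and $(n+s)^{O(1)}$ nodes, so Lemma C.1 applies.

Finally, every function has a CNF with $O(n2^n)$ nodes, and a CNF is a levelled NOR formula of depth 2. ∎

*Remark.* For a CNF, only the middle head needs the mask. The first head has a unique match with or without it, and the third is read only at the last position.

*Remark.* The unmasked simulation of [10] can be expressed with the same gadgets. Omit the resets and give each gate an address. For the layers after the first, give each node its parent's address as key, and each gate its own address as query. Add four zero-valued tokens with each gate's address as key, so that the head counts. All remaining keys are an unused address, and all remaining queries are the root's. A gate's head then returns 0 exactly when all its children are 0. The width is now $O(\log(n+S)+D)$.

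### C.3 Growing precision

*Proof of Theorem 4.6(a).* Let $f$ be a function of the first $m$ bits, which we denote by $x$. Put $g=\lfloor d/8\rfloor\ge d/16$. Split $x$ into $r$ blocks of at most $gp$ bits. The hypothesis on $m$ allows $r\le\min(n,4^p)$, so $r\le M+1$. Regard each block as a vector of $g$ integers of $p$ bits.

**The sum.** For $z\in\{0,1\}^m$, let $t_{j,z}$ indicate that $x$ and $z$ agree on block $j$. Let $w_z$ consist of $M+1-r$ terms $+1$, then $+t_{1,z},\dots,+t_{r,z}$, and then the same $M+1$ terms with minus signs. Let $w$ be the concatenation of $w_z$ over all $z\in f^{-1}(1)$.

Suppose an accumulator clamped to $[-M,M]$ enters $w_z$ at $0$ or $-1$. The positive terms total at most $M+1$, with equality exactly when $x=z$. So clamping occurs only if the accumulator entered at 0 and $x=z$, and in that case it leaves at $-1$. Otherwise it leaves at the value at which it entered. The saturating sum of $w$ is therefore $-f(x)$.

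**Positional encodings.** An input bit in block $j$ has key $\mathbf k(j)$. If it is bit $e\in\{0,\dots,p-1\}$ of the $a$th integer of that block, it also carries the $g$-dimensional *place vector* with $2^e$ in coordinate $a$ and zeros elsewhere. All other positions have place vector zero.

For each block $j$, add $2^p$ pause tokens with key $\mathbf k(j)$. Then add one pause token for each term of $w$, in order, with flags giving its sign and whether it is a constant. The token for $\pm t_{j,z}$ has query $\mathbf q(j)$ and stores $2^{-p}$ times block $j$ of $z$. All remaining keys are $\mathbf k(0)$, and all remaining queries are $\mathbf q(1)$.

**Transformer layers.** In layer 1 the head has zero values. The feedforward network multiplies the place vector by the input bit $x_i$, by computing $\mathrm{ReLU}(\pi-2^{p-1}(1-x_i))$ for each entry $\pi$.

Layer 2 uses these products as values. Every query has at least $2^p$ matches, so the head counts. Each coordinate sums to less than $2^p$, so there is no clamping. A token with query $\mathbf q(j)$ thus receives $2^{-p}$ times block $j$ of $x$. The feedforward network compares this with the stored vector. Using the flags, it writes the value of the corresponding term of $w$ at each term token, and 0 at every other position.

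Layer 3 has zero scores and counts these values, returning $-2^{-p}f(x)$. The feedforward network tests whether this is negative.

The construction uses $4g+O(\log n)$ coordinates, which is at most $d$ when $C$ is large. Any further layers or heads are set to zero. ∎

*Remark.* If $4^p\ge n$, the same proof works with blocks of one bit. It then computes any function using only $O(n)$ distinct pause tokens, as claimed in the introduction.

## D Separations in expressivity

There are at most $2^{O(s(s+n))}$ $\mathrm{MOD}_3$ circuits of size $s$ on $n$ inputs. So almost every function of $n$ bits needs size greater than $2^{n/3}$.

*Proof of Theorem 4.6(b).* If $dp\,4^p\le\varepsilon n$ and $\varepsilon$ is small enough, the size in Theorem 4.2(b) is at most $2^{n/3}$. ∎

*Proof of Corollary 4.3.* Let $D=O(l)$ be the depth in Theorem 4.2(b). For (a), Theorem 3.1 gives $dp\,4^p=\Omega(n^{1/(2D)})$.

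For (b), take the parity of the first $\lfloor\log n\rfloor^{2D+1}$ bits. It is a tree of depth $2D+1$ of parities of $\lfloor\log n\rfloor$ bits, each with a DNF of size $O(n)$, so it lies in $\mathsf{AC}^0$. By Theorem 3.1, its depth-$D$ $\mathrm{MOD}_3$ circuits have size $2^{\Omega((\log n)^{1+1/(2D)})}$, which is superpolynomial. By Theorem 4.2(b), it is not in $\mathsf{TF}^{\mathsf u}_l[1,L,\infty]$. ∎

*Proof of Corollary 4.5.* The complement of $\mathrm{LogClique}$ has a CNF of size $n^{O(\log n)}$, with one clause for each set of $\lfloor\log v\rfloor$ vertices. Lemma C.1 places $\mathrm{LogClique}$ in $\mathsf{TF}^{\mathsf c}_3[1,L,Q]$.

Suppose it had constant-depth circuits of size $v^a$ for a constant $a\ge1$. Fix $k>4a$, and join $\lfloor\log v\rfloor-k$ of the vertices to every other vertex. The restricted circuits decide $k$-clique on the remaining $v-O(\log v)$ vertices, contradicting Theorem 3.2. So $\mathrm{LogClique}\notin\mathsf{AC}^0$, and Theorems 4.1 and 4.4 give the strict inclusion.

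At constant precision and logarithmic width, Theorem 4.2(b) gives size $l\cdot n^{O(1)}$. Almost every function therefore needs $l\ge2^{n/3}/n^{O(1)}$. ∎

## E Uniformity

*Proof of Theorem 4.7.* Throughout, "small space" means space $(\log n)^{O(1)}$. Small-space computations with outputs of quasi-polynomial length can be composed a constant number of times, by recomputing each intermediate bit when it is needed.

**From circuits to Transformers.** A node of the unfolded formula is a path of constant length in the circuit, together with a constant amount of bookkeeping. The layouts in Appendix C.2 can therefore be enumerated in small space, and a counter finds the encoding at any given position. The weights are the explicit gadgets of Appendix C.1. We use Lemma C.1 for quasi-polynomial size, and the unmasked variant in the second remark for polynomial size.

**From Transformers to circuits.** The classes and words of Lemma B.1 can be listed in small space by scanning the positional encodings. The words have quasi-polynomial length.

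The recursion in Theorem A.3(a) has constant depth, since $K$ is constant. Each word it visits arises from an original word by a constant number of prefixings, reversals and truncations. Such a word is specified by a constant number of indices, and its letters are computable in small space.

It remains to list the sets $C_J$. The coefficients of $P_t$ are integers of polylogarithmic length, obtained by counting letters and expanding a product of constantly many factors. Deciding whether $t\in C_J$ amounts to comparing the ranks of the coefficient matrices of $P_0,\dots,P_{t-1}$ and $P_0,\dots,P_t$.

The rank of an integer matrix can be computed in uniform $\mathsf{NC}^2$ [6, 12], and hence in space $O(\log^2 T)$ on inputs of length $T$. Here $T$ is quasi-polynomial, so this is small space. All gates and wires can then be enumerated. By Lemma B.1, the circuit has polynomial size in the unmasked case and quasi-polynomial size in the causal case.

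Finally, the CNF used for $\mathrm{LogClique}$ can be listed in small space, so the problem lies in uniform $\mathsf{TF}^{\mathsf c}[1,L,Q]$. By Corollary 4.5 it is not in the unmasked class. ∎
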